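# Cutoff for the particle Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case total variation mixing time of the particle Gibbs sampler for the parameter and latent path of a state space model, when the number of particles is proportional to the number of observations $T$. The sampler uses ancestor tracing and exact parameter updates. We assume a smooth, strongly mixing model with compact parameter space, weakly dependent stationary data, and a limiting log-likelihood with a single, non-degenerate stationary point. The answer depends on two numbers: the rate at which lineages merge with the reference path, and the largest fraction of missing information. When both are positive, the sampler has cutoff at $(\log T)/(2\chi)$ iterations, with a Gaussian profile in a window of order $\sqrt{\log T}$. Here $\chi$ is the Lyapunov exponent of a random linear recursion driven by the merger times. The theorem covers multinomial resampling and, under a regularity condition on the potentials, randomly ordered systematic resampling, which has a strictly smaller cutoff time.

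## 1 Introduction

The particle Gibbs sampler of Andrieu, Doucet and Holenstein (2010) is a standard method for Bayesian inference in state space models. It alternates between drawing the parameter given the latent path and updating the path by conditional sequential Monte Carlo (SMC). In the second step, $N$ particles evolve over $T$ generations while the current path, called the reference, is forced to survive. The new path is the ancestral line of one terminal particle. If that line merges with the reference, everything before the merger is left unchanged.

Building on Koskela et al. (2020), Brown, Jenkins, Johansen and Koskela (2021) studied coalescent limits for conditional SMC, and for ordinary SMC with resampling by stochastic rounding. One of their motivations was to understand the mixing time of particle Gibbs. The genealogy of a single run does not determine this time. One must also know the law of the new path, for every reference, and follow its interaction with the parameter over a growing number of iterations.

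For a fixed parameter, Chopin and Singh (2015) proved uniform ergodicity of conditional SMC. Under strong mixing, its mixing time stays bounded when $N$ is proportional to $T$ (Lindsten, Douc and Moulines, 2015; Andrieu, Lee and Vihola, 2018). Del Moral, Kohn and Patras (2016) expanded its kernel in powers of $1/N$ when $T/N$ is small. With backward sampling, Karjalainen et al. (2023) obtained order $\log T$ for fixed $N$, again at a fixed parameter. For an unknown parameter, Andrieu, Lee and Vihola (2018) compared the spectral gap with that of the exact Gibbs sampler. A cold start can have density $e^{cT}$ with respect to the posterior, so even a gap of order one gives only $O(T)$ iterations by the usual argument. Tuning advice under simplifying assumptions appears in Yang, Chapman and Sherlock (2026). We know of no published sharp mixing time for the sampler with an unknown parameter.

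In this paper we prove that, for $N=\lceil\alpha T\rceil$, the worst-case distance to the posterior first falls below $\epsilon$ after
$$
\frac{\log T}{2\chi}+\Phi^{-1}(1-\epsilon)\,\frac{\sigma}{\chi}\sqrt{\frac{\log T}{2\chi}}+o\big(\sqrt{\log T}\big)
$$
iterations, where $\Phi$ is the standard normal distribution function. The constants $\chi$ and $\sigma$ are universal functions of a merger rate and a fraction of missing information, both assumed positive. We require strong mixing, smoothness, weakly dependent stationary data, a limiting likelihood with one stationary point, and moment conditions on the resampling scheme. The potentials depend only on the current state, the parameter update is exact, and backward sampling is not considered.

The proof first shows that a run of conditional SMC is close in total variation to an exact update of a random terminal block of the path, uniformly in the reference. Near the posterior mode, the parameter then follows a randomised form of the incremental EM algorithm of Neal and Hinton (1998). For exact updates, the link between missing information and convergence rates is classical (Dempster, Laird and Rubin, 1977; Sahu and Roberts, 1999). Here the block lengths remain random in the limit. As a result, $\chi$ is strictly larger than the rate obtained by averaging over the genealogy. A central limit theorem then produces the profile, as it does for random walks on random regular graphs (Lubetzky and Sly, 2010).

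Following a counterexample of Rubenthaler, Koskela et al. (2024) corrected a transition formula used in the earlier coalescent papers. We borrow their device of conditioning on particle positions, but use none of these coalescent theorems.

## 2 Conditional sequential Monte Carlo and particle Gibbs

Let $\mathsf X$ be a Polish space with a probability measure $\mu$, and let $\Theta\subset\mathbb R^d$ be compact and convex with non-empty interior. Given data $(Y_t)_{t\in\mathbb Z}$, the model consists of jointly measurable transition densities $q_t^\theta(x,x')=q^\theta(x,x';Y_t)$ with respect to $\mu$, potentials $g^\theta_t(x)=g^\theta(x;Y_t)$, and a prior density $\varpi$. Fix $x_{-1}\in\mathsf X$. For a path $x=x_{0:T}$ put
$$
\ell_t(\theta;x)=\log\{q_t^\theta(x_{t-1},x_t)g_t^\theta(x_t)\},\qquad S(\theta;x)=\sum_{t=0}^T\ell_t(\theta;x),\qquad L_T(\theta)=\log\int e^{S(\theta;\cdot)}\,d\mu^{\otimes(T+1)}.
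$$
The smoothing distribution $\pi_\theta$ has density $e^{S(\theta;\cdot)-L_T(\theta)}$. The joint posterior $\Pi$ has density proportional to $\varpi(\theta)e^{S(\theta;x)}$. All derivatives are taken in $\theta$.

**(A1)** For some $a>1$, the functions $q$, $g$ and $\varpi$ take values in $[1/a,a]$. The functions $\log q$ and $\log g$ have uniformly bounded derivatives up to order three on a neighbourhood of $\Theta$.

**(A2)** The sequence $(Y_t)$ is stationary with summable $\alpha$-mixing coefficients.

The model need not be well specified. Except when discussing (A2), we hold the data fixed, and probabilities refer to the algorithm.

A resampling scheme takes positive weights $u^{1:N}$ with sum $N$ and returns offspring counts $\nu^{1:N}$ with sum $N$ and means $\mathbb E_u[\nu^i]=u^i$.

**Standing Assumption:** The law of the counts is equivariant under permutations of the particle labels, and offspring receive their labels uniformly at random.

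Shuffling the particles before and after resampling enforces this. In the conditional algorithm the reference has label 1.

**Algorithm 1** (conditional SMC with parameter $\theta$ and reference $x$).

1. Set $X_0^1=x_0$, and draw $X_0^2,\dots,X_0^N$ independently from $q_0^\theta(x_{-1},\cdot)$.
2. For $t=0,\dots,T-1$:
   - Set $u_t^i=Ng_t^\theta(X_t^i)/\sum_jg_t^\theta(X_t^j)$. Draw $\nu_t$ from the resampling law reweighted by $\nu^1/u_t^1$.
   - Set $X_{t+1}^1=x_{t+1}$, with parent 1. Choose the parents $P_t^2,\dots,P_t^N$ uniformly among vectors in which each $i$ appears $\nu_t^i-\mathbf 1_{\{i=1\}}$ times.
   - Draw $X_{t+1}^j\sim q^\theta_{t+1}(X_t^{P_t^j},\cdot)$ independently for $j\ge2$.
3. Select $i$ with probability proportional to $g_T^\theta(X_T^i)$, and return its ancestral path.

The resulting kernel $K_\theta$ preserves $\pi_\theta$ (Andrieu, Doucet and Holenstein, 2010; see also Chopin and Singh, 2015, and Finke et al., 2026). Iteration $k$ of particle Gibbs draws $\theta_k\sim\Pi(\cdot\mid x^{k-1})$ and then $x^k\sim K_{\theta_k}(x^{k-1},\cdot)$. We study the non-increasing function
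$$
d_T(k)=\sup_{x^0}\big\|\operatorname{Law}(\theta_k,x^k)-\Pi\big\|_{\rm TV}.
$$

We impose the following moment conditions on the scheme.

**(R)** There are a constant $C_0$ and a Lipschitz function $\psi\ge0$ on $[a^{-2},a^2]$ such that, for all $N\geq 2$, all weights in $[a^{-2},a^2]^N$ and all $f\in\mathbb R^N$,
$$
\big|\mathbb E_u[\nu^1(\nu^1-1)]-\psi(u^1)\big|\le C_0/N, \tag{1}
$$
$$
\mathbb E_u\Big[\nu^1\Big(\sum_if_i(\nu^i-u^i)\Big)^2\Big]\le C_0\sum_if_i^2. \tag{2}
$$

Condition (2) is a size-biased variant of the usual variance condition on resampling (Crisan and Doucet, 2002). The influence of the reference on the other counts is measured by
$$
b(u)^2=\sum_{i\ge2}\operatorname{Cov}_u(\nu^1,\nu^i)^2,\qquad b_N^2=\sup\mathbb E\big[b(u_t)^2\big]. \tag{3}
$$
The last expectation is under Algorithm 1, and the supremum is over the time, parameter, data and reference.

## 3 A limit theorem for the mixing time

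We omit $\theta$ from the notation when it is fixed. Let $\eta_t$ be the predictive distribution, that is, the law of $x_t$ in the model with horizon $t$ and with $g_t$ replaced by 1. Put $\bar h_T=1$, and define backwards
$$
h_t=g_t\bar h_t,\qquad \bar h_{t-1}(x)=\int q_t(x,x')h_t(x')\,\mu(dx').
$$
The *merger rate* at a reference state $x\in\mathsf X$ is
$$
c_t(x)=\frac{h_t(x)}{\eta_t(h_t)}\,\frac{\psi(\bar u_t(x))}{\bar u_t(x)^2},\qquad \bar u_t=\frac{g_t}{\eta_t(g_t)}. \tag{4}
$$
By Lemma 1 below, $L_T/T$ converges almost surely to a deterministic $C^2$ function $\mathcal L$. Call $\theta\in\Theta$ *stationary* if $\nabla\mathcal L(\theta)\cdot(\theta'-\theta)\le0$ for every $\theta'\in\Theta$.

**(A3)** There is exactly one stationary point $\theta^*$. It lies in the interior of $\Theta$, and $\nabla^2\mathcal L(\theta^*)$ is negative definite.

For example, (A3) holds when $\Theta$ is a small enough ball about a non-degenerate maximum of $\mathcal L$. Lemma 1 also gives the deterministic limits
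$$
\kappa=\lim\frac1T\sum_{t=0}^T\pi_{\theta}[c_t^{\theta}(x_t)],\qquad I_c=-\lim\frac1T\pi_{\theta}[\nabla^2S],\qquad I_m=\lim\frac1T\operatorname{Var}_{\theta}(\nabla S), \tag{5}
$$
which we evaluate at $\theta^*$ unless stated otherwise. They satisfy $I_c-I_m=-\nabla^2\mathcal L(\theta^*)$. Hence the largest eigenvalue $\gamma$ of $\Gamma=I_c^{-1}I_m$ lies in $[0,1)$. It is the *largest fraction of missing information*.

**Definition 1.** Let $\lambda>0$ and $\gamma\in(0,1)$. Let $E_1,E_2,\dots$ be independent exponential variables with rate $\lambda$. Starting from $r_0=1$ and $v_0\equiv1$ on $[0,1)$, set
$$
r_k=\gamma\int_0^1v_{k-1}(s)\,ds,\qquad v_k(s)=\begin{cases}r_k,&s<E_k,\\ v_{k-1}(s),&s\ge E_k.\end{cases} \tag{6}
$$
With $n_\star=\min\{k:E_k\ge1\}$ and $R=r_{n_\star}$, define
$$
\chi=-e^{-\lambda}\,\mathbb E[\log R],\qquad \sigma^2=e^{-\lambda}\,\mathbb E\big[(\log R+\chi n_\star)^2\big]. \tag{7}
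$$

Here $s$ measures time backwards from the last observation. The variable $r_k$ represents the current parameter error, and $v_k(s)$ the error when position $s$ of the path was last redrawn. Induction gives
$$
\gamma r_k\le r_{k+1}\le r_k\le v_k\le1. \tag{8}
$$
On $\{n_\star=2\}$ we have $R=\gamma\{1-(1-\gamma)E_1\}$, so $\sigma>0$. Whenever $E_k\ge1$, the recursion restarts from a constant function, and the mean time between restarts is $e^\lambda$. Thus $\log r_k$ is a cumulative process with bounded increments and geometric cycle lengths. The central limit theorem for such processes (Asmussen, 2003, Section VI.3) gives
$$
(\log r_k+\chi k)/\sqrt k\ \Rightarrow\ \mathcal N(0,\sigma^2). \tag{9}
$$

**Theorem 1.** *Assume (A1)–(A3), the standing assumption and (R). Suppose that $b_N\log N\to0$, $\kappa>0$ and $\gamma>0$. Let $N=\lceil\alpha T\rceil$ for a fixed $\alpha>0$, take $\lambda=\kappa/\alpha$ in Definition 1, and put*
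$$
t_T=\frac{\log T}{2\chi},\qquad w_T=\frac\sigma\chi\sqrt{t_T}.
$$
*Then, for almost every data sequence and every $y\in\mathbb R$,*
$$
\lim_{T\to\infty}d_T\big(\lfloor t_T+yw_T\rfloor\big)=1-\Phi(y).
$$

*Proof outline.* Theorem 2 below replaces conditional SMC by a random block update. The resulting chain regenerates whenever the block is the whole path. Lemma 4 brings the parameter near its maximum likelihood value within a bounded number of regenerations. Lemmas 5 and 6 show that its error then follows (6) until it is of order $T^{-1/2}$, up to logarithmic factors. A further $o(\sqrt{\log T})$ iterations suffice to couple with a stationary chain. The profile is therefore the limit of $\mathbb P[r_k>T^{-1/2}]$, which (9) identifies. Sections 3.1–3.3 give the details. ∎

Define the *block kernel* $\bar K_\theta(x,\cdot)$ as follows. Draw $\tau\in\{-1,\dots,T\}$ with
$$
\mathbb P[\tau<t]=\exp\Big\{-\frac1N\sum_{s=t}^Tc^\theta_s(x_s)\Big\},\qquad 0\le t\le T. \tag{10}
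$$
Keep $x_{0:\tau}$, and draw the remaining coordinates from their conditional law under $\pi_\theta$.

**Theorem 2.** *Assume (A1), the standing assumption and (R). For each $A>0$ there is a constant $C$ such that, for all data and all $N\ge2$ and $T\le AN$,*
$$
\sup_{\theta,x}\|K_\theta(x,\cdot)-\bar K_\theta(x,\cdot)\|_{\rm TV}\le C\beta_N,\qquad \beta_N:=N^{-1/2}+b_N.
$$

Throughout, $C$ is a constant that may change from line to line. It does not depend on $T$, $N$, $\theta$ or the initial path. We call $f_t$ *local* if it is a function of $(x_{t-1},x_t)$ bounded by such a constant. We write $\mathcal I$ for a subinterval of $\{0,\dots,T\}$, and $J_t(\theta)=\operatorname{Cov}_\theta(\nabla\ell_t(\theta),\nabla S(\theta))$. The next lemma is proved in Appendix A.

**Lemma 1.** *Assume (A1).*

*(i) Under $\pi_\theta$ the path is a Markov chain with transition densities in $[a^{-5},a^5]$, and $\sup h_t/\inf h_t\le a^4$. For local $f_t$,*
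$$
\pi_\theta\Big[\max_{\mathcal I}\Big|\sum_{t\in\mathcal I}(f_t-\pi_\theta f_t)\Big|^2\Big]\le CT.
$$

*(ii) The quantities $\pi_\theta f_t$ and $c_t^\theta(x)$ are uniformly bounded and Lipschitz in $\theta$. The matrices $J_t$ are uniformly bounded and Hölder of order $1/2$, and*
$$
\pi_{\theta+z}[\nabla\ell_t(\theta)]=\pi_\theta[\nabla\ell_t(\theta)]+J_t(\theta)z+O(|z|^{3/2}). \tag{11}
$$

*(iii) Under (A2), $L_T/T\to\mathcal L$ in $C^2(\Theta)$ almost surely, and $-\nabla^2\mathcal L=I_c-I_m$. For each $\theta$, almost surely and uniformly in $\mathcal I$, the sums over $\mathcal I$ of $\pi_\theta\nabla\ell_t$, $-\pi_\theta\nabla^2\ell_t$, $J_t$ and $\pi_\theta c_t$ are within $O(T^{3/4})$ of $|\mathcal I|$ times $\nabla\mathcal L$, $I_c$, $I_m$ and $\kappa$ respectively, all evaluated at $\theta$.*

*(iv) Under (A2) and (A3), almost surely for large $T$, the maximiser $\hat\theta$ of $L_T$ satisfies $\nabla L_T(\hat\theta)=0$, $|\hat\theta-\theta^*|=O(T^{-1/4})$, and*
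$$
T|\theta-\hat\theta|^2/C\le L_T(\hat\theta)-L_T(\theta)\le CT|\theta-\hat\theta|^2\qquad(\theta\in\Theta). \tag{12}
$$

### 3.1 Proof of Theorem 2

Fix $\theta$ and $x$. We may assume $\beta_N\le1$. Let $\mathbb E_t$ denote expectation given the history of Algorithm 1 up to the positions $X_t^{1:N}$. Put
$$
H_t=\sum_{i\ge2}h_t(X_t^i),\qquad p_t^i=\frac{h_t(X_t^i)}{H_t}\quad(i\ge2),\qquad W_t^i=\mathbb E_t\Big[\sum_{j\ge2:\,P_t^j=i}p_{t+1}^j\Big]\quad(i\ge1).
$$
For $i\ge2$ let $\omega_t^i=W_t^i-(1-W_t^1)p_t^i$. These are functions of $X_t^{1:N}$ alone, and $\sum_{i\ge2}\omega_t^i=0$.

When treating the step from $t$ to $t+1$, we multiply $h_{t+1}$, $\bar h_t$ and $h_t$ by a common constant so that all lie in $[1/C,C]$. This changes none of $p$, $W$, $\omega$ or $c$. Both $H_{t+1}$ and $\bar H=\sum_{i\ge1}u_t^i\bar h_t(X_t^i)$ are then of order $N$. Condition (2) and the conditional independence of the mutations give $\mathbb E_t(H_{t+1}-\bar H)^2\le CN$. By Cauchy–Schwarz, every square-integrable $U$ satisfies
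$$
\Big|\mathbb E_t\Big[\frac U{H_{t+1}}\Big]-\frac{\mathbb E_t[U]}{\bar H}\Big|\le CN^{-3/2}\,\mathbb E_t[U^2]^{1/2}. \tag{13}
$$
Applying (2) to coordinate vectors also gives $\mathbb E_t[(\nu_t^i)^2]\le C$.

**Lemma 2.** *We have $\mathbb E|W_t^1-c_t(x_t)/N|\le CN^{-3/2}$ and $\mathbb E\sum_{i\ge2}(\omega_t^i)^2\le C\beta_N^2/N^2$.*

*Proof.* Let $\eta_t^N$ be the empirical measure of generation $t$. We first check that
$$
\|\eta_t^N(f)-\eta_t(f)\|_2\le CN^{-1/2}\qquad(|f|\le1), \tag{14}
$$
using the standard telescoping argument (Del Moral, 2004, Chapter 7). The map sending a law at time $s$ to its prediction at time $t$ has the form $\Psi_{s,t}(\xi)f=\xi(Gf_s)/\xi(G)$. Lemma 1(i), applied to the model defining $\eta_t$, gives $\sup G/\inf G\le a^4$ and $\operatorname{osc}f_s\le Ce^{-(t-s)/C}$. Moreover,
$$
\Psi_{s,t}(\xi)f-\Psi_{s,t}(\xi')f=(\xi-\xi')\big(G\{f_s-\Psi_{s,t}(\xi')f\}\big)/\xi(G).
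$$
Take $\xi=\eta_s^N$ and $\xi'=\Psi_{s-1,s}(\eta_{s-1}^N)$, or $\xi'=\eta_0$ if $s=0$. By (2) and the independence of the mutations, this difference has $L^2$ norm at most $CN^{-1/2}e^{-(t-s)/C}$. Summing over $s$ proves (14).

Let $U^i=\sum_{j\ge2:P_t^j=i}h_{t+1}(X_{t+1}^j)$. Applying (13) to $U^1$ and using (1) gives
$$
W_t^1=\frac1N\,\frac{\psi(u_t^1)}{(u_t^1)^2}\,\frac{h_t(x_t)}{\eta_t^N(h_t)}+O(N^{-3/2}).
$$
Since $u_t^1=g_t(x_t)/\eta_t^N(g_t)$, the first claim follows from (14).

For the second claim, take $(f_i)_{i\ge2}$ of Euclidean norm one. Subtract $\sum_ip_t^if_i=O(N^{-1/2})$ from every entry. This leaves $\sum_i\omega_t^if_i$ unchanged and keeps the norm bounded, so we may assume $\sum_ip_t^if_i=0$. With $U=\sum_{i\ge2}f_iU^i$, we then have $\sum_i\omega_t^if_i=\mathbb E_t[U/H_{t+1}]$.

Given the parents, $U$ has mean $\sum_{i\ge2}f_i\bar h_t(X_t^i)(\nu_t^i-u_t^i)$ and variance at most $C\sum_i\nu_t^if_i^2$. Hence $\mathbb E_t[U^2]\le C$ by (2). Size-biasing gives $\mathbb E_t[\nu_t^i]-u_t^i=\operatorname{Cov}_{u_t}(\nu^1,\nu^i)/u_t^1$, so $|\mathbb E_t[U]|\le Cb(u_t)$. By (13), the Euclidean norm of $\omega_t$ is at most $C\{b(u_t)+N^{-1/2}\}/N$. ∎

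Bounding the contribution of each $\omega_t$ separately would give a total error of order at least one. The next lemma gains the required factor, because current positions carry little information about remote ancestry.

**Lemma 3.** *Let $\phi_t:\mathsf X^{t+1}\to[0,1]$ be measurable, and let $\phi_t^i$ be its value on the ancestral path of particle $i$ at time $t$. Put $\Delta_t^j=\phi_t^j-\phi_{t-1}^{P_{t-1}^j}$, where at $t=0$ the second term is a constant in $[0,1]$. Let*
$$
\delta_t^2=\frac1N\,\mathbb E\sum_{j\ge2}(\Delta_t^j)^2,\qquad \mathcal V=\sum_{t=0}^T\delta_t^2.
$$
*Then $\sum_{t<T}\big|\mathbb E\sum_{i\ge2}\omega_t^i\phi_t^i\big|\le C\beta_N(1+\sqrt{\mathcal V})$.*

*Proof.* Let $\mathcal G_t$ be generated by the positions up to time $t$ and the counts up to time $t-1$. The joint density of Algorithm 1 factorises over generations. So, given $\mathcal G_{t+1}$, the vectors $P_0,\dots,P_t$ are independent, and the first $t$ of them have the same law as given $\mathcal G_t$. The law of $P_t$ is proportional to $\prod_{j\ge2}q_{t+1}(X_t^{P_t^j},X_{t+1}^j)$ on the vectors compatible with $\nu_t$.

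Exchanging two entries of $P_t$ changes this weight by a factor of at most $a^4$. Put $B_t(j,i)=\mathbb P[P_t^j=i\mid\mathcal G_{t+1}]$ and $\bar\nu^i=(\nu_t^i-\mathbf 1_{\{i=1\}})/(N-1)$. Since $\bar\nu^i$ is the average of $B_t(j,i)$ over $j\ge2$,
$$
a^{-4}\bar\nu^i\le B_t(j,i)\le a^4\bar\nu^i\qquad(j\ge2). \tag{15}
$$

For $j\ge2$, write $\mathbb E[\phi_t^j\mid\mathcal G_t]=G_t(j)+D_t(j)$, where $D_t(j)=\mathbb E[\Delta_t^j\mid\mathcal G_t]$. Extend this decomposition to $j=1$ by setting $G_t(1)=G_t(2)$, so that $|D_t(1)|\le1$. Conditional independence gives
$$
G_{t+1}(j)=\sum_iB_t(j,i)\{G_t(i)+D_t(i)\}\qquad(j\ge2).
$$
By (15), the oscillation $O_t$ of $G_t$ satisfies
$$
O_0=0,\qquad O_{t+1}\le(1-a^{-4})O_t+a^4\sum_i\bar\nu^i|D_t(i)|.
$$
The vector $D_t$ is $\mathcal G_t$-measurable, and $\mathbb E\sum_iD_t(i)^2\le N\delta_t^2+1$. By (2), the last sum in the display therefore has $L^2$ norm at most $C(\delta_t+N^{-1/2})$. Consequently
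$$
\sum_t(\|O_t\|_2+\delta_t)\le C\sum_t(\delta_t+N^{-1/2})\le C\sqrt N(1+\sqrt{\mathcal V}).
$$
Finally, $\omega_t$ is $\mathcal G_t$-measurable and sums to zero. Lemma 2 and Cauchy–Schwarz give
$$
\Big|\mathbb E\sum_{i\ge2}\omega_t^i\phi_t^i\Big|=\Big|\mathbb E\sum_{i\ge2}\omega_t^i\{G_t(i)-G_t(2)+D_t(i)\}\Big|\le C\beta_NN^{-1/2}(\|O_t\|_2+\delta_t).
$$
Summing over $t$ proves the lemma. ∎

*Proof of Theorem 2.* Take a measurable $\phi:\mathsf X^{T+1}\to[0,1]$. Let $\phi_t$ be its conditional expectation under $\pi$ given the coordinates up to $t$, with $\phi_{-1}=\pi(\phi)$. Put $F_t=\sum_{i\ge2}p_t^i\phi_t^i$. Then
$$
\mathbb EF_0=\pi(\phi)+O(N^{-1/2}),\qquad K\phi(x)=\mathbb EF_T+O(1/N).
$$

The transition density of $\pi$ is $q_{t+1}h_{t+1}/\bar h_t$. So, given the history and the parents, the variables $h_{t+1}(X_{t+1}^j)\Delta_{t+1}^j$ for $j\ge2$ are independent and centred. By (13),
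$$
\Big|\mathbb E\sum_{j\ge2}p_{t+1}^j\Delta_{t+1}^j\Big|\le C\delta_{t+1}/N.
$$
The same bound holds if each $\Delta_{t+1}^j$ is multiplied by $\phi_t^{P_t^j}$. With $e_t=e^{-c_t(x_t)/N}$, Lemma 2 now gives
$$
\mathbb EF_{t+1}=e_t\,\mathbb EF_t+(1-e_t)\phi_t(x_{0:t})+\mathbb E\sum_{i\ge2}\omega_t^i\phi_t^i+O\big(N^{-3/2}+\delta_{t+1}/N\big). \tag{16}
$$
Without its last two terms, and started from $\pi(\phi)$, this recursion takes the value $\bar K\phi(x)$ at time $T+1$. Its final step changes the value by $O(1/N)$. Lemma 3 therefore gives
$$
|K\phi(x)-\bar K\phi(x)|\le C\beta_N(1+\sqrt{\mathcal V}).
$$

It remains to bound $\mathcal V$. Let $F_t'=\sum_{i\ge2}p_t^i(\phi_t^i)^2\in[0,1]$. Expanding the square and using $p_{t+1}^j\ge1/(CN)$, the same calculation gives
$$
\mathbb EF'_{t+1}-\mathbb EF'_t\ge\delta_{t+1}^2/C+\mathbb E\sum_{i\ge2}\omega_t^i(\phi_t^i)^2-C/N.
$$
Sum over $t$, and apply Lemma 3 to the functions $\phi_t^2$, whose increments are at most $2|\Delta_t^j|$. This yields $\mathcal V\le C+C\sqrt{\mathcal V}$, so $\mathcal V\le C$. ∎

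### 3.2 The block sampler

From now on the hypotheses of Theorem 1 hold. Fix data satisfying Lemma 1(iii) at $\theta^*$ and Lemma 1(iv); constants may depend on these data. After a linear change of parameter, $I_c$ is the identity. Then $\Gamma=I_m$ is symmetric and non-negative definite, with norm $\gamma$. Put
$$
z_k=\theta_k-\hat\theta,\qquad \bar k=\lceil2t_T\rceil,\qquad m=\lceil(\log T)^{1/4}\rceil,\qquad \varepsilon_T=\exp\{-(\log T)^{1/5}\}.
$$
"With high probability" means with probability tending to one, uniformly in the initial condition.

The *block sampler* is particle Gibbs with $\bar K$ in place of $K$. Since $\bar k\beta_N\to0$, Theorem 2 shows that the laws of the first $\bar k$ iterations of the two samplers are $o(1)$ apart in total variation, uniformly in the initial law. We realise iteration $k$ of the block sampler in three stages.

1. Draw $\theta_k\sim\Pi(\cdot\mid x^{k-1})$.
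2. Draw an independent exponential variable $E_k$ of rate $\lambda$. Put $\Lambda_k(t)=N^{-1}\sum_{s=t}^Tc_s^{\theta_k}(x_s^{k-1})$ and $\tau_k=\max\{t\ge0:\Lambda_k(t)>\lambda E_k\}$, with $\max\emptyset=-1$.
3. Draw $\tilde x^k\sim\pi_{\theta_k}$, and draw $x^k$ from $\pi_{\theta_k}$ conditioned to agree with $x^{k-1}$ up to $\tau_k$. Couple the two paths so that, after $\tau_k$, they meet with probability at least $a^{-5}$ at each time and then stay together.

Call $k$ a *regeneration* if $\tau_k=-1$, and in that case take $x^k=\tilde x^k$. Since $\Lambda_k(0)\le C$, a regeneration has probability at least some $p>0$ given the past and $\theta_k$. The variables $E_k$ also drive the sequence $r_k$ of Definition 1.

Let $G_k$ count the times $t>\tau_k$ at which $(x^k_{t-1},x^k_t)\ne(\tilde x^k_{t-1},\tilde x^k_t)$. Let $\mathcal B$ be a closed ball about $\theta^*$ in the interior of $\Theta$. The noise in iteration $k$ is measured by
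$$
\zeta_k=T^{-1/2}\Big\{|\nabla S(\theta_k;x^{k-1})|\mathbf 1_{\{\theta_k\in\mathcal B\}}+G_k+\sum_f\max_{\mathcal I}\Big|\sum_{t\in\mathcal I}\big(f_t(\tilde x^k)-\pi_{\theta_k}f_t\big)\Big|\Big\},
$$
where $f_t$ ranges over $\nabla\ell_t(\hat\theta)$, $\nabla^2\ell_t(\hat\theta)$ and $c_t^{\hat\theta}$. We claim that
$$
\mathbb E\zeta_k\le C. \tag{17}
$$
Lemma 1(i) handles the last two terms. For the first, take a smooth function $\xi$ supported in the interior of $\Theta$ and equal to one on $\mathcal B$. For every path, integration by parts in $\theta$ gives
$$
\int\xi^2|\nabla S|^2e^S=-\int\big(\xi^2\operatorname{tr}\nabla^2S+2\xi\nabla\xi\cdot\nabla S\big)e^S\le CT\int_\Theta e^S+\frac12\int\xi^2|\nabla S|^2e^S.
$$
The bounds on $\varpi$ now give (17).

If $x^0\sim\pi_{\theta_0}$, we count $0$ as a regeneration and define $\zeta_0$ by the last term alone, with $\tilde x^0=x^0$. Otherwise we put $\zeta_0=0$.

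**Lemma 4.** *(a) If $x^0\sim\pi_{\theta_0}$, then with high probability $|z_k|\le C|z_0|+C\sqrt{(\log T)/T}$ for all $k\le\bar k$.*

*(b) For each $\varepsilon>0$ and any initial path, with high probability $|z_k|\le\varepsilon$ for all $m\le k\le\bar k$.*

*Proof.* First consider the true sampler started from $\pi_{\theta_0}$. Let $Z=\int\varpi e^{L_T}$, and let $\Pi_X$ be the path marginal of $\Pi$. Since $S(\cdot;x)$ is $CT$-Lipschitz and $\Theta$ is convex, $\int\varpi e^{S(\cdot;x)}\ge T^{-d}e^{\max S(\cdot;x)}/C$. On the set
$$
A_w=\{x:\max S(\cdot;x)\ge S(\theta_0;x)+w\}
$$
we therefore have $d\pi_{\theta_0}/d\Pi_X\le CT^dZe^{-L_T(\theta_0)-w}$. Also $\Pi(L_T\le w')\le e^{w'}/Z$ for every $w'$. Invariance of $\Pi$ gives, for each $k\ge1$,
$$
\mathbb P\big[x^0\in A_w,\ L_T(\theta_k)\le L_T(\theta_0)+w-(d+1)\log T\big]\le C/T. \tag{18}
$$
Take $w=0$, sum over $k\le\bar k$, and use (12). This proves (a) for the true sampler, and hence for the block sampler.

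Now fix $\varepsilon'>0$ and suppose $|\theta_0-\theta^*|\ge\varepsilon'$. By (A3) and compactness, $\max_{\theta'}\nabla\mathcal L(\theta_0)\cdot(\theta'-\theta_0)$ is bounded away from zero. By Lemma 1, $\nabla S(\theta_0;x^0)/T-\nabla\mathcal L(\theta_0)\to0$ in probability, uniformly in $\theta_0$. Move from $\theta_0$ a small fixed fraction of the way towards the maximising $\theta'$. Since $\|\nabla^2S\|\le CT$, this shows that $x^0\in A_{2\delta T}$ with high probability, for some $\delta=\delta(\varepsilon')>0$. By (18), for either sampler and with high probability,
$$
L_T(\theta_k)\ge L_T(\theta_0)+\delta T\qquad(1\le k\le\bar k).
$$

At a regeneration $j$, the block sampler restarts from $\pi_{\theta_j}$. Apply the last display and (a) at each of the first $n_0$ regenerations, where $n_0$ is a constant. With high probability these all occur before iteration $m$. Since $|L_T|\le CT$, for $n_0$ large enough one of them must have $|\theta_j-\theta^*|<\varepsilon'$. Part (a) at that regeneration gives (b), provided $\varepsilon'$ is small. ∎

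For $j\le k$, run (6) for $k-j$ steps with lengths $E_{j+1},E_{j+2},\dots$, treating $\gamma$ as an indeterminate. The resulting value of $r$ is a polynomial $R_{j,k}$ with non-negative coefficients, so $\|R_{j,k}(\Gamma)\|=R_{j,k}(\gamma)$. If $j<i\le k$ and $E_i\ge1$, then $R_{j,k}=R_{i,k}R_{j,i}$. Since $v_j\ge r_j\ge\gamma^j$ by (8),
$$
\gamma^{k-j}\le R_{j,k}(\gamma)\le\gamma^{-j}r_k. \tag{19}
$$
Define $\tilde R_{j,k}$ in the same way from the realised block lengths $\tilde E_i=(T-\tau_i)/(T+1)$. Put $\bar\gamma=(1+\gamma)/2$.

**Lemma 5.** *There is $\varepsilon_0\in(0,1)$ such that the following holds for large $T$. Let $j<k\le\bar k$, where $j$ is a regeneration and none lies strictly between $j$ and $k$. Put*
$$
M=\max_{j\le i\le k}|z_i|,\qquad \Xi=T^{-1/2}\sum_{i=j}^k\zeta_i.
$$
*If $M\le\varepsilon_0$, then*
$$
|z_k-\tilde R_{j,k}(\Gamma)z_j|\le C(M^{1/2}+T^{-1/9})|z_j|+C\Xi, \tag{20}
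$$
$$
|z_k|\le\bar\gamma|z_j|+C\Xi, \tag{21}
$$
$$
\max_t\Big|\Lambda_k(t)-\lambda\frac{T+1-t}{T+1}\Big|\le C(M+T^{-1/4}+\Xi). \tag{22}
$$

*Proof.* For $j\le i<k$, let $V_i(t)$ be the value of $z$ at the last iteration up to $i$ that redrew coordinate $t$. Thus $V_j\equiv z_j$. For $i>j$, we have $V_i(t)=z_i$ if $t>\tau_i$, and $V_i(t)=V_{i-1}(t)$ otherwise. Split an interval at $\tau_i$ and use induction on $i$. For each of the three families $f$, this gives
$$
\max_{\mathcal I}\Big|\sum_{t\in\mathcal I}\big\{f_t(x^i)-\pi_{\hat\theta+V_i(t)}f_t\big\}\Big|\le CT\Xi. \tag{23}
$$
Combined with Lemma 1(ii)–(iv), the case $f_t=c_t^{\hat\theta}$ gives (22). Similarly, the case $f_t=\nabla^2\ell_t(\hat\theta)$ gives
$$
T^{-1}\nabla^2S(\theta;x^i)=-\mathrm{Id}+O(M+T^{-1/4}+\Xi)\qquad\text{for }|\theta-\hat\theta|\le M.
$$

For $f_t=\nabla\ell_t(\hat\theta)$, use (11). The constant terms sum to $\nabla L_T(\hat\theta)=0$. The function $V_i$ is constant on at most $\bar k$ intervals, and Lemma 1 gives $\sum_{t\in\mathcal I}J_t(\hat\theta)=|\mathcal I|\Gamma+O(T^{7/8})$. Writing $\bar V_i$ for the average of $V_i$ over $0\le t\le T$, we obtain
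$$
T^{-1}\nabla S(\hat\theta;x^i)=\Gamma\bar V_i+O(e),\qquad e:=(M^{1/2}+T^{-1/9})M+\Xi.
$$
For small $\varepsilon_0$ we have $\theta_{i+1}\in\mathcal B$, so $T^{-1}|\nabla S(\theta_{i+1};x^i)|\le\Xi$. Taylor's theorem now gives
$$
z_{i+1}=\Gamma\bar V_i+O(e).
$$

Without the error term, this is recursion (6) with matrix $\Gamma$ and lengths $\tilde E_i$. Each new discrepancy is at most $\gamma$ times the largest earlier one, plus $Ce$. Hence
$$
|z_i-\tilde R_{j,i}(\Gamma)z_j|\le Ce/(1-\gamma)\qquad(j\le i\le k).
$$
In particular $M\le|z_j|+Ce$. For small $\varepsilon_0$ and large $T$ this implies $M\le2|z_j|+C\Xi$, and (20) follows. Since $\tilde R_{j,k}(\gamma)\le\gamma$, decreasing $\varepsilon_0$ gives (21). ∎

Put $l=\lceil2p^{-1}\log\log T\rceil$. Let $\mathcal E$ be the event that

- every $l$ consecutive iterations in $\{1,\dots,\bar k\}$ include a regeneration;
- $\sum_{k\le\bar k}\zeta_k\le(\log T)^2$;
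- $|E_k-1|>(\log T)^{-2}$ for all $1\le k\le\bar k$.

By (17), Markov's inequality and union bounds, $\mathcal E$ holds with high probability.

**Lemma 6.** *For large $T$ the following holds on $\mathcal E$. If $j$ is a regeneration and $|z_i|\le\varepsilon_T$ for all $j\le i\le\bar k$, then for $j\le k\le\bar k$,*
$$
|z_k-R_{j,k}(\Gamma)z_j|\le\tfrac12R_{j,k}(\gamma)|z_j|+CT^{-1/2}(\log T)^2.
$$

*Proof.* At every iteration $i\in(j,\bar k]$, the error in (22) is $O(\varepsilon_T)$. By the last condition in $\mathcal E$, iteration $i$ is a regeneration exactly when $E_i\ge1$. At the other iterations, $|\tilde E_i-E_i|\le C\varepsilon_T$.

Let $j'\ge j$ be the last regeneration before some $k'\le\bar k$, so that $k'-j'\le l$. Compare the recursions defining $R_{j',k'}$ and $\tilde R_{j',k'}$. Outside a set of measure $Cl\varepsilon_T$, each point of $[0,1)$ is overwritten at the same steps in both. The contraction argument of Lemma 5 therefore gives
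$$
\|R_{j',k'}(\Gamma)-\tilde R_{j',k'}(\Gamma)\|\le Cl\varepsilon_T.
$$
By (19), $R_{j',k'}(\gamma)\ge\gamma^l\ge(\log T)^{-C}$, whereas $\varepsilon_T$ decays faster than every power of $\log T$. With $\epsilon=(\log T)^{-2}$, (20) thus yields
$$
|z_{k'}-R_{j',k'}(\Gamma)z_{j'}|\le\epsilon R_{j',k'}(\gamma)|z_{j'}|+CT^{-1/2}\sum_{i=j'}^{k'}\zeta_i.
$$
Iterate this over the regenerations between $j$ and $k$, using the product rule for $R$. Each $\zeta_i$ appears at most twice, so
$$
|z_k-R_{j,k}(\Gamma)z_j|\le\{(1+\epsilon)^{\bar k}-1\}R_{j,k}(\gamma)|z_j|+C(1+\epsilon)^{\bar k}T^{-1/2}(\log T)^2.
$$
The result follows because $\bar k\epsilon\to0$. ∎

### 3.3 Proof of Theorem 1

Put $k_y=\lfloor t_T+yw_T\rfloor$. Both $m$ and $\log(1/\varepsilon_T)$ are $o(\sqrt{\log T})$. Hence (9) gives
$$
\mathbb P\big[r_{k_y-3m}\le\gamma^{4m}T^{-1/2}\big]\to\Phi(y),\qquad \mathbb P\big[r_{k_y}\ge\varepsilon_T^{-3}T^{-1/2}\big]\to1-\Phi(y). \tag{24}
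$$
By (12), we also have
$$
\Pi\big[\sqrt T\,|\theta-\hat\theta|\big]\le C. \tag{25}
$$

*Lower bound.* Start from $x^0\sim\pi_{\theta_0}$, where $z_0$ is an eigenvector of $\Gamma$ with eigenvalue $\gamma$ and norm $\varepsilon_T^2$. By Lemma 4(a), Lemma 6 applies with $j=0$, with high probability. It gives
$$
|z_{k_y}|\ge\tfrac12r_{k_y}\varepsilon_T^2-CT^{-1/2}(\log T)^2.
$$
By (24), the event $\{|z_{k_y}|>T^{-1/2}\log T\}$ has probability at least $1-\Phi(y)-o(1)$, for the block sampler and hence for particle Gibbs. By (25), the corresponding set has posterior probability $o(1)$. The distance from a random start is at most the worst-case distance, so $\liminf d_T(k_y)\ge1-\Phi(y)$.

*Upper bound.* Start the block sampler from any path. Let $\mathcal A$ be the intersection of $\mathcal E$, the event of Lemma 4(b) with $\varepsilon=\varepsilon_0$, and the first event in (24). Then $\mathbb P[\mathcal A]\to\Phi(y)$, uniformly in the start.

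Let $n(i,k)$ count the regenerations in $(i,k]$, and put $Q_k=\sum_{i\le k}\bar\gamma^{\,n(i,k)}\zeta_i$. Given the first $i$ iterations, the mean of $\bar\gamma^{\,n(i,k)}$ is at most $\{1-p(1-\bar\gamma)\}^{k-i}$. Hence $\mathbb EQ_k\le C$ by (17).

On $\mathcal A$, iterating (21) from a regeneration $j\ge m$ gives
$$
|z_k|\le\bar\gamma^{\,n(j,k)}|z_j|+CT^{-1/2}Q_k.
$$
If $3m\le k\le\bar k$, we can choose $j\in[k-2m,k-m]$. Then $n(j,k)\ge\lfloor m/l\rfloor$, so for large $T$,
$$
|z_k|\le\varepsilon_T^2\max_{k-2m\le j\le k-m}|z_j|+CT^{-1/2}Q_k. \tag{26}
$$

Since $Q_k\le(\log T)^2$ on $\mathcal E$, (26) first shows that $|z_k|\le\varepsilon_T$ for $3m\le k\le\bar k$. Next apply Lemma 6 from a regeneration in $[3m,4m]$. By (8), (19) and the definition of $\mathcal A$, it gives $|z_k|\le CT^{-1/2}(\log T)^2$ for $k_y-3m\le k\le\bar k$. A second use of (26) now yields
$$
\mathbb E\big[\sqrt T\,|z_k|\mathbf 1_{\mathcal A}\big]\le C\qquad(k_y-m\le k\le k_y). \tag{27}
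$$

It remains to couple with a second block sampler $(\theta'_k,x'^k)$ started from $\Pi$. Its marginals stay within $o(1)$ of $\Pi$ up to iteration $\bar k$. Since $\nabla L_T(\theta)=\pi_\theta[\nabla S(\theta)]$, Taylor's theorem gives
$$
\mathrm{KL}(\pi_\theta\|\pi_{\theta'})=L_T(\theta')-L_T(\theta)-\pi_\theta[S(\theta')-S(\theta)]\le CT|\theta-\theta'|^2.
$$
Any two probability measures satisfy $1-\|P-P'\|_{\rm TV}\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6).

Fix $D>0$. Call an iteration $k\in[k_y-m,k_y)$ *good* if both $\theta_k$ and $\theta'_k$ are within $DT^{-1/2}$ of $\hat\theta$. Run the two chains independently, with two exceptions. If both regenerate at a good iteration, couple their new paths maximally. Once their paths agree, move them together.

Goodness is decided in stage 1 of an iteration. Each good iteration then produces a meeting with conditional probability at least $p_D=\frac12p^2e^{-CD^2}$. By (25), (27) and Markov's inequality, the probability that $\mathcal A$ occurs and fewer than $m/2$ iterations are good is at most $C/D+o(1)$. Returning to the true sampler, we conclude that
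$$
d_T(k_y)\le1-\Phi(y)+C/D+(1-p_D)^{m/2}+o(1).
$$
Let $T\to\infty$ and then $D\to\infty$. ∎

## 4 Applications

### 4.1 Multinomial resampling and stochastic roundings

Following Brown et al. (2021), a scheme is a *stochastic rounding* if each $\nu^i$ lies in $\{\lfloor u^i\rfloor,\lfloor u^i\rfloor+1\}$. Every such scheme satisfies (1) exactly, with
$$
\psi_{\rm SR}(u)=\lfloor u\rfloor(2u-\lfloor u\rfloor-1).
$$
This is the piecewise linear interpolation of $n(n-1)$ between the integers.

Systematic resampling is an example. It lays intervals of lengths $u^i$ along $[0,N)$, here in uniformly random order, and counts the points of a uniformly shifted copy of $\mathbb Z$ in each. For this scheme we assume that, for some constants $c>0$ and $d'\ge0$,
$$
\mu\{x':|g_t^\theta(x')-g_t^\theta(x)|\le\delta\}\ge c\,\delta^{d'}\qquad(0<\delta\le1), \tag{28}
$$
uniformly in $x$, $\theta$ and the data. This holds if $\mathsf X$ is finite and $\mu$ has full support. It also holds if $\mathsf X$ is a cube or torus, $\mu$ is uniform, and the potentials are uniformly Lipschitz.

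**Corollary 1.** *Assume (A1)–(A3), the standing assumption and $\gamma>0$. The conclusion of Theorem 1 holds for:*

*(a) multinomial resampling;*

*(b) randomly ordered systematic resampling, under (28);*

*(c) any stochastic rounding with pairwise non-positively correlated counts, when $\mathsf X$ is finite and $\mu$ has full support.*

*In (b) and (c) we also require that, with positive probability, $g_0^{\theta^*}$ is not $\mu$-almost everywhere constant.*

Case (c) includes the SSP scheme of Gerber, Chopin and Whiteley (2019), applied in random order.

*Proof.* (a) Condition (1) holds with $\psi(u)=u^2$, which gives $\kappa\ge1$. The size-biased counts consist of one offspring of particle 1 and $N-1$ independent categorical draws, which gives (2). Finally, $\operatorname{Cov}_u(\nu^1,\nu^i)=-u^1u^i/N$ for $i\ge2$, so $b_N=O(N^{-1/2})$.

(b) Appendix B proves (2) and $b_N=O(N^{-1/(2d'+2)})$.

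(c) The counts have a constant sum, so
$$
\sum_{j\ne i}|\operatorname{Cov}_u(\nu^i,\nu^j)|=\operatorname{Var}_u(\nu^i)\le1/4.
$$
The covariance matrix therefore has norm at most $1/2$. Since $\nu^1\le a^2+1$, this gives (2). Suppose that $n$ particles, including the reference, have weight $u^1$. Equivariance and the last display give $|\operatorname{Cov}_u(\nu^1,\nu^i)|\le1/(2n)$ for $i\ge2$, so $b(u)^2\le1/(8n)$. By (A1), $n-1$ dominates a binomial variable with $N-1$ trials and success probability $\min_x\mu\{x\}/a$. Hence $b_N=O(N^{-1/2})$.

It remains to check that $\kappa>0$ in (b) and (c). Since $\psi_{\rm SR}(u)\ge2(u-1)_+$, $\eta_t(\bar u_t)=1$ and $\eta_t\ge\mu/a$,
$$
\pi(c_t)\ge\frac1C\,\eta_t|\bar u_t-1|\ge\frac1{C'}\iint|g_t(x)-g_t(x')|\,\mu(dx)\mu(dx').
$$
Average over $t$ and apply the ergodic theorem. ∎

**Remark 1.** For multinomial resampling, $\kappa-1$ is the limiting average of $\operatorname{Var}_{\eta_t}(h_t/\eta_t(h_t))$. This is the variance constant in the lognormal limit of Bérard, Del Moral and Doucet (2014) for the likelihood estimator.

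### 4.2 Comparing schemes and particle numbers

The following properties of $\chi$ are proved in Appendix C.

**Proposition 1.** *Let $\lambda>0$, $\gamma\in(0,1)$ and $\rho=(1-e^{-\lambda})/(1-e^{-\lambda/\gamma})$.*

*(i) The ratio $\mathbb E[r_k]/\rho^k$ is bounded away from zero and infinity, and $\log(1/\rho)<\chi<\log(1/\gamma)$.*

*(ii) The exponent $\chi$ is strictly decreasing in $\lambda$.*

*(iii) For fixed $\lambda$, we have $\chi\sim e^{-\lambda}\log(1/\gamma)$ as $\gamma\to0$, and $\chi\sim(1-\gamma)\lambda/(e^\lambda-1)$ as $\gamma\to1$.*

By (i), replacing the recursion by its mean overestimates the mixing time. By (iii), it does so by an unbounded factor as $\gamma\to0$.

**Corollary 2.** *Fix the model and $\alpha$, and consider schemes satisfying the hypotheses of Theorem 1. All stochastic roundings among them have the same $t_T$ and $w_T$. No scheme in this class has a smaller $t_T$ than they do, and multinomial resampling has a strictly larger one.*

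*Proof.* The scheme enters only through $\kappa$, which is increasing in $\psi$. The function $\psi_{\rm SR}$ is convex and equals $n(n-1)$ at the integers. Jensen's inequality and (1) therefore give $\psi\ge\psi_{\rm SR}$ for every scheme. For multinomial resampling, $u^2-\psi_{\rm SR}(u)\ge\min(u^2,3/4)$, so $\kappa$ is strictly larger. Now apply Proposition 1(ii). ∎

Corollary 2 is a mixing-time counterpart of the comparison of one-step coalescence rates in Remarks 1 and 2 of Brown et al. (2021). It agrees with the advantage of systematic resampling observed numerically by Chopin and Singh (2015).

**Remark 2.** In the setting of Theorem 1, the number of particle moves needed to mix is asymptotic to $\kappa T^2\log T/(2\lambda\chi)$. In the two limits of Proposition 1(iii), $\lambda\chi$ is proportional to $\lambda e^{-\lambda}$ and to $\lambda^2/(e^\lambda-1)$. These functions peak at $\lambda=1$ and $\lambda\approx1.59$, that is, at $N\approx\kappa T$ and $N\approx0.63\,\kappa T$.

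## Appendix A. Proof of Lemma 1

The arguments are standard consequences of forgetting; see Cappé, Moulines and Rydén (2005, Chapter 4).

(i) By (A1), $\sup\bar h_t/\inf\bar h_t\le a^2$, and so $\sup h_t/\inf h_t\le a^4$. This bounds the transition densities $q_th_t/\bar h_{t-1}$ as stated. The chain therefore forgets its state at a geometric rate, and local functions satisfy
$$
|\operatorname{Cov}_\theta(f_s,f_t')|\le Ce^{-|t-s|/C}.
$$
The centred sum up to time $s$ differs by $O(1)$ from the martingale $\pi_\theta[\sum_t(f_t-\pi_\theta f_t)\mid x_{0:s}]$. Doob's inequality gives the maximal bound.

(ii) For bounded $F$ we have $\nabla\pi_\theta(F)=\operatorname{Cov}_\theta(F,\nabla S)$. Forgetting gives
$$
|\operatorname{Cov}_\theta(f_sf'_t,\nabla\ell_i)|\le C\big(e^{-|i-s|/C}+e^{-|i-t|/C}\big).
$$
So $\pi_\theta(f_t)$ and $\pi_\theta(f_sf'_t)$ are uniformly Lipschitz. When the parameter moves by $z$, each term $\operatorname{Cov}_\theta(\nabla\ell_t,\nabla\ell_s)$ of $J_t$ changes by at most $C\min(|z|,e^{-|t-s|/C})$. Summing over $s$ gives the Hölder bound. The derivative in $z$ of the left side of (11) is $J_t(\theta+z)+O(|z|)$, which proves (11).

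The same reasoning makes $\eta_t^\theta$ Lipschitz in total variation. Also,
$$
\nabla\log\frac{\bar h_t(x')}{\bar h_t(x)}=\sum_{s>t}\big\{\pi_\theta[\nabla\ell_s\mid x_t=x']-\pi_\theta[\nabla\ell_s\mid x_t=x]\big\}
$$
is bounded. Thus every factor in (4) is bounded and Lipschitz.

(iii) Fix $\theta$. Let $A_{t,T}$ be an entry of one of the four listed quantities, or $\log\eta_t(g_t)$. Given $x_{t-n}$ and $x_{t+n}$, the law of the intervening path depends only on $Y_{t-n:t+n}$. Read in either direction, that path is a Markov chain with transition densities bounded below. Changing the endpoints therefore changes the law of the middle half of the window by at most $Ce^{-n/C}$. The one-sided version of this statement holds for $\eta_t$.

It follows that altering or truncating the model outside the window changes $A_{t,T}$ by at most $Ce^{-n/C}$. For $J_t$, first discard the covariances at lags above $n/4$. For $\pi(c_t)$, identify the marginal $\pi_t$ and $\eta_t$ with their densities, which are bounded above and below, and write
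$$
\pi(c_t)=\int\frac{\pi_t^2}{\eta_t}\,\frac{\psi(\bar u_t)}{\bar u_t^2}\,d\mu.
$$

Consequently there is a bounded stationary sequence $A_t$ with $|A_{t,T}-A_t|\le Ce^{-\min(t,T-t)/C}$, and $A_t$ is within $Ce^{-n/C}$ of a function of $Y_{t-n:t+n}$. By (A2), its covariances are summable. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $s=n^4$, and use boundedness between these times. This gives $\sum_{t=0}^s(A_t-\mathbb EA_0)=O(s^{3/4})$ almost surely, and hence the estimates over intervals.

Finally,
$$
L_T=\sum_t\log\eta_t(g_t),\qquad \nabla L_T=\sum_t\pi_\theta\nabla\ell_t,\qquad \nabla^2L_T=\sum_t(\pi_\theta\nabla^2\ell_t+J_t).
$$
After division by $T$, these converge almost surely on a countable dense subset of $\Theta$. They are equicontinuous by (ii). This gives convergence in $C^2$ and identifies the derivatives of $\mathcal L$.

(iv) Every maximiser of $\mathcal L$ is stationary, so $\theta^*$ is the only one and $\hat\theta\to\theta^*$. For large $T$, $L_T/T$ is uniformly strongly concave on a fixed neighbourhood of $\theta^*$. Thus $|\hat\theta-\theta^*|\le C|\nabla L_T(\theta^*)|/T=O(T^{-1/4})$, and (12) holds on that neighbourhood. Uniform convergence and compactness extend (12) to $\Theta$. ∎

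## Appendix B. Covariances for systematic resampling

Covariances under random ordering were studied asymptotically by Hartley and Rao (1962). We need bounds that are uniform in the weights. Write $\mathrm e(y)=\exp(2\pi\sqrt{-1}\,y)$, and put
$$
\alpha_{ik}=|1-\mathrm e(ku^i)|,\qquad A_k=\sum_i\alpha_{ik}^2.
$$
Let $s_i$ be the left endpoint of interval $i$. As a function of the shift, $\nu^i$ has mean $u^i$ and Fourier coefficients $\int_{s_i}^{s_i+u^i}\mathrm e(-ky)\,dy$. Parseval's identity gives
$$
|\operatorname{Cov}_u(\nu^i,\nu^j)|\le\sum_{k\ge1}\frac{\alpha_{ik}\alpha_{jk}}{2\pi^2k^2}\,\big|\mathbb E\,\mathrm e(k(s_j-s_i))\big|.
$$

Let $i\ne j$. Modulo $N$, the difference $s_j-s_i$ is $u^i$ plus the weights lying between $i$ and $j$ in the cyclic order. Generate that order from independent uniform points on a circle. The arc from $i$ to $j$ has a uniform length $y$, and each other label falls in it independently with probability $y$. For each label $i'$,
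$$
|1-y+y\,\mathrm e(ku^{i'})|^2=1-y(1-y)\alpha_{i'k}^2.
$$
The expectation above therefore has modulus at most $\int_0^1e^{-y(1-y)(A_k-8)/2}\,dy\le C/(1+A_k)$. Hence
$$
|\operatorname{Cov}_u(\nu^i,\nu^j)|\le C\sum_{k\ge1}\frac{\alpha_{ik}\alpha_{jk}}{k^2(1+A_k)}\qquad(i\ne j). \tag{29}
$$
The variances are at most $1/4$, so Cauchy–Schwarz gives $\operatorname{Var}_u(\sum_if_i\nu^i)\le C\sum_if_i^2$. Since $\nu^1$ is bounded, (2) follows.

Suppose now that $n\ge1$ labels satisfy $|u^i-u^1|\le a\delta$. For each $k$, one of them has $\alpha_{ik}\le\sqrt{A_k/n}$. Thus
$$
\alpha_{1k}\le\min(2,2\pi ka\delta)+\sqrt{A_k/n}\le C\sqrt{k\delta}+\sqrt{A_k/n}.
$$
By (29) and Minkowski's inequality,
$$
b(u)\le C\sum_{k\ge1}\frac{\alpha_{1k}}{k^2\sqrt{1+A_k}}\le C\big(\delta^{1/2}+n^{-1/2}\big).
$$
In Algorithm 1, by (A1) and (28), $n-1$ dominates a binomial variable with $N-1$ trials and success probability $c\delta^{d'}/a$. Hence $b_N^2\le C(\delta+N^{-1}\delta^{-d'})$. Taking $\delta=N^{-1/(d'+1)}$ gives the required bound. ∎

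## Appendix C. Proof of Proposition 1

(i) Since $\rho-1+e^{-\lambda}=\rho e^{-\lambda/\gamma}$, the function $f(s)=(\rho-1+e^{-\lambda s})^{-1}$ is positive and continuous on $[0,1]$. It satisfies
$$
(1-e^{-\lambda s})f(s)=\rho f(s)-1,\qquad \gamma\int_0^1e^{-\lambda s}f(s)\,ds=1.
$$
By (6), these identities make $\rho^{-k}\int fv_k$ a martingale. This proves the claim about $\mathbb E[r_k]$. Moreover, $\rho^{-k}\,\mathbb P[n_\star>k]=(1-e^{-\lambda/\gamma})^k\to0$, so optional stopping gives
$$
\mathbb E[\rho^{-n_\star}R]=1. \tag{30}
$$
The variable $\rho^{-n_\star}R$ is not constant, so Jensen's inequality gives $\chi>\log(1/\rho)$. Also $R\ge\gamma^{n_\star}$, with strict inequality when $n_\star=2$. Hence $\chi<\log(1/\gamma)$.

(ii) By (8) and induction, increasing the lengths $E_k$ cannot increase any $v_k$ or $r_k$. By (9), $\chi$ is therefore non-increasing in $\lambda$.

Expand $\mathbb E[\log R]$ according to the value $n$ of $n_\star$. Each term is an entire function of $\lambda$, with modulus at most
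$$
n\log(1/\gamma)\,|e^{-\lambda}|\Big(\int_0^1|\lambda e^{-\lambda s}|\,ds\Big)^{n-1}.
$$
The series converges locally uniformly near the positive real axis, so $\chi$ is analytic there. It is not constant, because $e^{-\lambda}\log(1/\gamma)\le\chi<\log(1/\gamma)$ for all $\lambda>0$. It is therefore strictly decreasing.

(iii) We have $\gamma(1-\max_{k<n_\star}E_k)\le R\le\gamma$, with an empty maximum read as zero. The logarithm of the bracket is integrable, and its law does not depend on $\gamma$. This gives the limit as $\gamma\to0$.

For the other limit, put $X=\log R+n_\star\log(1/\rho)$. Since $\gamma<\rho<1$, we have $|X|\le n_\star\log(1/\gamma)$. Expanding $e^X$ in (30) gives $\mathbb EX=O((1-\gamma)^2)$ as $\gamma\to1$. Thus $\chi=\log(1/\rho)+O((1-\gamma)^2)$, and $\log(1/\rho)\sim(1-\gamma)\lambda/(e^\lambda-1)$. ∎
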